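\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbb I_d}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\de}{\,\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
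\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}

\begin{document}

\title[Adaptive Runge--Kutta Solvers in Diffusion Models]{Square-Root Dimension Dependence for Adaptive Runge--Kutta Solvers in Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deterministic diffusion samplers integrate the probability flow ordinary differential equation (ODE), usually with a Runge--Kutta scheme of low order. For general data, their known total variation guarantees require a number of steps at least linear in the dimension $d$. Sublinear guarantees were obtained recently, but for samplers that inject noise and correct each step by rejection sampling. We prove that neither device is needed. With step sizes chosen from the current state, every explicit $p$-th order Runge--Kutta scheme with nodes in $[0,1]$ reaches total variation error $\varepsilon$ using
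\[
\widetilde O\Bigl(k^{\frac12\left(1+\frac1p\right)}\varepsilon^{-\frac1p}\Bigr)
\]
score evaluations on average, where $k\le d$ is the intrinsic dimension of the data. The exponent is half of that in the fixed-grid bound of Huang, Huang and Lin. It equals $3/4$ for Heun's method and $5/8$ for the classical fourth-order method. A scheme of logarithmic order needs $\widetilde O(\sqrt k)$ evaluations. We assume compactly supported data and a learned score with polynomially small $L^2$ error and bounded second derivatives.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Score-based generative models produce samples by undoing a process that gradually adds Gaussian noise to data \cite{HJA,SSK}. The reversal is driven by a learned score, and the cost of a sample is the number of score evaluations. It can be carried out with stochastic dynamics or with the probability flow ODE. The second choice turns the model into a deterministic map from noise to data, computed by a standard time integrator \cite{SME,DPM}.

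For stochastic samplers, the dependence of the cost on the dimension $d$ is now understood. Nearly linear bounds were proved in \cite{BBDD,CCDR}, and Xun and Price \cite{XP} showed that $\widetilde\Omega(\sqrt d)$ evaluations are necessary for scores of inverse polynomial accuracy. Chen, Chen, Chewi, Lu, Wang and Zhang \cite{CCC}, and Wang and Zhang \cite{WZ}, recently attained $\widetilde O(\sqrt d)$; the first of these works also adapts to intrinsic dimension. Their samplers take steps inversely proportional to the Frobenius norm of the posterior covariance. Each step predicts the flow to high accuracy, injects Gaussian noise, and corrects the result by rejection sampling with a parametrix expansion.

For deterministic samplers, the guarantees known to us for general data remain at least linear in $d$. First-order schemes were analyzed in \cite{LWCC}, and in \cite{LHC} with the intrinsic dimension in place of $d$. Huang, Huang and Lin \cite{HHL24,HHL25} proved that $p$-th order Runge--Kutta schemes need $O(d^{1+1/p}\varepsilon^{-1/p})$ steps. In \cite{HHL25} they require only two bounded derivatives of the learned score, and they ask for a sharper dependence on the dimension, for an extension to low-dimensional data, and for a milder dependence on the terminal noise level. Other high-order solvers are studied in \cite{LZWC,GCS}.

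Raising the order does not by itself bring these bounds below $d$. There are targets for which a typical trajectory passes through points where the Jacobian of the score has norm of order $d$ \cite{GJ}. An adaptive solver can slow down at such points, but it faces two difficulties that do not arise in \cite{CCC,WZ}. There is no noise to turn a small error in position into a small error in law. Moreover, the sampling map is discontinuous wherever the choice of step changes, and this leaves gaps and overlaps in the generated density. We overcome both difficulties at every order $p$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\toprule
\textbf{paper}&\textbf{sampler}&\textbf{learned score}&\textbf{evaluations}\\
\midrule
\cite{CCC}&noise and rejection&$L^2$ accurate&$\sqrt k$\\
\cite{WZ}&noise and rejection&$L^2$ accurate&$\sqrt d$\\
\midrule
\cite{LHC}&ODE, order $1$&accurate with derivatives&$k/\varepsilon$\\
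\cite{LZWC}&ODE, order $p$&accurate with derivatives&$d^{1+2/p}\varepsilon^{-1/p}$\\
\cite{HHL25}&ODE, order $p$&$L^2$ accurate, $C^2$&$d^{1+1/p}\varepsilon^{-1/p}$\\
Theorem \ref{t:main}&ODE, order $p$&$L^2$ accurate, $C^2$&$k^{(1+1/p)/2}\varepsilon^{-1/p}$\\
Corollary \ref{c:log}&ODE, logarithmic order&$L^2$ accurate, $C^2$&$\sqrt k$\\
\bottomrule
\end{tabular}
\vspace{0.2cm}
\caption{Score evaluations for total variation error $\varepsilon$ with sufficiently accurate scores, up to logarithms. Here $k$ is a covering-based intrinsic dimension, whose definition varies slightly between papers.}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item Theorem \ref{t:main} shows that adaptive steps halve the exponent of the dimension for explicit Runge--Kutta schemes. In particular, the cost is sublinear at every order $p\ge2$. The ambient dimension, the radius of the data and the terminal noise level enter only through logarithms.
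\item Corollary \ref{c:log} gives a deterministic map from noise to data that uses $\widetilde O(\sqrt k)$ evaluations, as few as the best stochastic samplers.
\item The proof has two new ingredients. Theorem \ref{t:step} bounds the density error of an arbitrary Runge--Kutta tableau on long steps. Section \ref{s:flips} shows that the discontinuities of the sampling map cost no more than our bound on the truncation error.
\end{itemize}

The Frobenius-norm step rule, its implementation by random probes and interval splitting, and the use of complex time on such steps are due to \cite{CCC,WZ}. The comparison of exact, oracle and learned Runge--Kutta maps follows \cite{HHL25}. We prove every estimate that we need, apart from standard facts and the trace estimation bound \eqref{e:hutch}.

\subsection{Notations}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm of a matrix or tensor, and $\|\cdot\|_{op}$ the operator norm. On $\mathbb C^d$ the dot product is bilinear.
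\item A hat marks a quantity computed from the learned score. We identify a density with its measure, and $\widetilde O$ hides logarithmic factors.
\item $C$ denotes a universal constant whose value may change. The small universal constants $c_0,c_1,c_2$ and the large universal constant $C_0$ are fixed in this order.
\end{itemize}

\section{Score-based Generative Model}

\subsection{Forward and Reverse Process}
Let $X\sim\mu_*$, with $|X|\le R$, and let $Z\sim\cN(0,\id)$ be independent of $X$. Given a terminal noise level $\sigma>0$ and an accuracy $\varepsilon\in(0,1/2)$, we aim to sample $q=\mu_**\cN(0,\sigma^2\id)$. Set
\[
D=1+R/\sigma,\qquad T=\log(4D/\varepsilon),\qquad \lambda_t=e^{t-T}/\sigma,
\]
and let $\varrho_t$ be the density of $\lambda_tX+Z$. Multiplication by $\sigma$ maps $\varrho_T$ to $q$. The Ornstein--Uhlenbeck process, with any variance schedule, reduces to this form: divide the state by the standard deviation of the noise, and use the logarithm of the signal-to-noise ratio as time.

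Write $\av{\cdot}$ for expectation over $X$ given $\lambda_tX+Z=x$, and put
\begin{equation}\label{e:post}
V_t(x)=x+\nabla\log\varrho_t(x)=\av{\lambda_tX},\qquad u=\lambda_tX-V_t(x),\qquad A_t=\nabla V_t=\av{uu^\top}.
\end{equation}
For $t\le T$ we have $|V_t|\le D$, $|u|\le2D$ and $\|A_t\|_F\le\tr A_t\le D^2$. Since $\partial_t\varrho_t=-\nabla\cdot(V_t\varrho_t)$, the flow $\phi_{t,t'}$ of the probability flow ODE
\begin{equation}\label{e:ode}
\partial_tY_t=V_t(Y_t)
\end{equation}
is a diffeomorphism that transports $\varrho_t$ to $\varrho_{t'}$. Because $A_t\succeq0$, the distance between two solutions is nondecreasing. Thus
\begin{equation}\label{e:contract}
\phi_{t,t'}^{-1}\text{ is $1$-Lipschitz for }t\le t'.
\end{equation}
The sampler has access to a learned score $s_t\approx\nabla\log\varrho_t$, and we write $\widehat V_t(x)=x+s_t(x)$.

\subsection{ODE Solver}\label{s:solver}
Fix an explicit $s$-stage Runge--Kutta scheme $(a_{jl},b_j)$ of order $p\ge1$. With $k,B,K$ from the assumptions in Section \ref{s:results}, define
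\begin{equation}\label{e:par}
Q=\frac{dDKsB}{\varepsilon},\quad r=\lceil C_0\log Q\rceil,\quad \delta=e^{-r},\quad
\kappa=\frac{c_1}{B^2r},\quad \eta=\frac{c_2\varepsilon}{B^2r^3\sqrt k},\quad \gamma=\frac{\eta^{1/p}}8 .
\end{equation}

\textbf{One step.} To move from $t$ to $t^+$, use the local time $\theta=e^{t'-t}-1$, where $t'\in[t,t^+]$. The learned ODE becomes
\begin{equation}\label{e:local}
\partial_\theta y=\widehat V^\theta(y):=\frac{\widehat V_{t+\log(1+\theta)}(y)}{1+\theta},\qquad 0\le\theta\le\Theta:=e^{t^+-t}-1.
\end{equation}
Euler's method for \eqref{e:local} is the sampler of \cite{SME}. Let $n=1+\lceil2r/\gamma\rceil$ and $\theta_i=\Theta(1+\gamma)^{i-n}$ for $1\le i\le n$, so that $\theta_1\le\delta\Theta$. Take one Euler substep from $0$ to $\theta_1$, and then one Runge--Kutta substep on each $[\theta_i,\theta_{i+1}]$. Call the resulting map $\widehat\Psi_{t,t^+}$.

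\textbf{Cells.} Let $H_{\max}=\kappa/\sqrt k$, and let $H_{\min}$ be the largest number $2^{-j}H_{\max}$, $j\ge0$, that is at most $\kappa/D^2$. Draw once a \emph{seed} $\Xi=(t_0,\xi,g_1,\dots,g_m)$, with $m=24r$ and independent components
\[
t_0\sim\mathrm{Unif}[0,H_{\max}],\qquad \xi\sim\mathrm{Unif}[1,2],\qquad g_i\sim\mathrm{Unif}\{\pm1\}^d.
\]
A \emph{cell} is an interval $I=[t_I,t_I+H)$ with $H=2^{-j}H_{\max}\in[H_{\min},H_{\max}]$, $t_I\in t_0+H\mathbb Z_{\ge0}$ and $t_I<T$. Put $t_I^+=\min\{t_I+|I|,T\}$ and $\Lambda_I=\kappa/|I|\ge\sqrt k$. We estimate $\|A_t(x)\|_F$ by
\[
\widehat\Lambda_t(x)=\Bigl(\frac1{m\delta^2}\sum_{i=1}^m|\widehat V_t(x+\delta g_i)-\widehat V_t(x)|^2\Bigr)^{1/2}.
\]
The cell $I$ is \emph{accepted at $x$} if $\widehat\Lambda_{t_I}(x)\le\xi\Lambda_I$ or $|I|=H_{\min}$.

\textbf{The sampler.} Start at time $t_0$ from $Z\sim\cN(0,\id)$. At $(t,x)$, choose the longest cell $I$ with $t_I=t$ that is accepted at $x$, and move to $(t_I^+,\widehat\Psi_{t_I,t_I^+}(x))$. Stop at time $T$, or after $N_{\max}=\lceil1/(r\eta)\rceil$ steps, and return $\sigma x$. For a fixed seed, the output is a deterministic function of $Z$.

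\section{Convergence Analysis and Main Results}\label{s:results}

\begin{assumption}\label{a:data}
The law $\mu_*$ is supported in a compact set $K_*\subset\{|x|\le R\}$. Let $N_\sigma$ be the least number of balls of radius $\sigma$ that cover $K_*$, and let
\[
k_*=\min\{d,\ \log N_\sigma,\ R^2/\sigma^2\}.
\]
The sampler is given a number $k$ with $\max\{k_*,r\}\le k\le d+r$.
\end{assumption}

\begin{assumption}\label{a:score}
For all $t\in[0,T]$, $\|s_t-\nabla\log\varrho_t\|_{L^2(\varrho_t)}\le\varepsilon_{\rm score}$.
\end{assumption}

\begin{assumption}\label{a:RK}
The nodes of the scheme are $\sum_la_{jl}\in[0,1]$. The number $B\ge1$ bounds $\sum_j|b_j|$ and every $\sum_l|a_{jl}|$.
\end{assumption}

\begin{assumption}\label{a:C2}
Each $s_t$ is $C^2$, and all second partial derivatives of its components are bounded by $K\ge1$.
\end{assumption}

\begin{theorem}\label{t:main}
There is a universal constant $C$ with the following property. Adopt Assumptions \ref{a:data}--\ref{a:C2}, with $\varepsilon_{\rm score}\le Q^{-C}$. For a fixed seed $\Xi$, let $\widehat q_\Xi$ be the law of the output and $\mathrm{NFE}_\Xi$ the mean number of score evaluations. Then
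\begin{equation}\label{e:main}
\E_\Xi\,\TV(\widehat q_\Xi,q)\le\varepsilon,\qquad
\E_\Xi\,\mathrm{NFE}_\Xi\le Cs\bigl(B^2r^3\sqrt k\bigr)^{1+\frac1p}\varepsilon^{-\frac1p}.
\end{equation}
\end{theorem}

The average over seeds is outside the total variation distance. By Markov's inequality, at least half of the seeds define a deterministic sampler that satisfies both bounds up to a factor $4$.

\begin{corollary}\label{c:log}
Let $\mathsf L=\log(2dDK/\varepsilon)$. For a suitable explicit scheme of order $\lceil\mathsf L\rceil$, the cost in \eqref{e:main} is at most $C\sqrt k\,\mathsf L^6$.
\end{corollary}

\begin{proof}
Consider collocation at the $p=\lceil\mathsf L\rceil\ge2$ Chebyshev points of $[0,1]$. Initialize the values at these points by Euler's method, perform $p-2$ Picard sweeps with the interpolating polynomial, and integrate once more over the whole step. The initial values have error $O(h^2)$, and each integration gains one order up to $O(h^{p+1})$. This is therefore an explicit scheme of order $p$ with $s\le p^2$. We may take $B\le C\log(2p)$, the Lebesgue constant of the points. Then $r\le C\mathsf L$ and $(B^2r^3\sqrt k/\varepsilon)^{1/p}\le C$.
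\end{proof}

\subsection{Proof Mechanism}
A step of length $H$ is taken only where $H\|A_t\|_F\lesssim\kappa$. Since $\E\|A_t\|_F^2$ has time integral $\widetilde O(k)$, there are $\widetilde O(\sqrt k)$ steps. Each has $\widetilde O(\eta^{-1/p})$ substeps and changes the density by a relative error $\widetilde O(\eta)$. Taking $\eta\approx\varepsilon/\sqrt k$ leads to \eqref{e:main}.

To bound the density error we follow the Runge--Kutta stages. Each stage is a small perturbation of the monotone map $x+\theta V_t(x)$, and we show that it remains injective. The transported density then has mass at most one. This rules out, with high probability, a part of the posterior that is invisible at the start of the step and dominant at one of its stages. The density error is consequently a bounded holomorphic function of the substep size, and the order conditions apply through the Schwarz lemma.

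For the discontinuities, we pull the error of each step back along the exact flow and ask whether it changes an earlier choice of cell. By \eqref{e:contract} the error does not grow under this pullback. The probability of a change is governed by $\nabla A_t$, whose time integral we bound using the evolution equation of the posterior covariance.

\begin{remark}
For a mixture of $M$ Gaussians with covariance $\sigma^2\id$, we have $k_*\le\log M$. At fixed accuracy, the cost is then polylogarithmic in $M$ and $Q$. This agrees with the insensitivity to $d$ observed for Gaussian mixtures in \cite{HHL25}.
\end{remark}

\begin{remark}
The stochastic samplers of \cite{CCC,WZ} need no analogue of Assumption \ref{a:C2}, and they tolerate a larger score error. We have not optimized the exponent in $Q^{-C}$. The exponent $1/2$ in Corollary \ref{c:log} matches the lower bound of \cite{XP}, which is stated without Assumption \ref{a:C2}. We do not claim that the additional exponent $1/(2p)$ at fixed order is optimal.
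\end{remark}

\section{Discrete ODE Flows and Main Proofs}

We take $\varepsilon_{\rm score}\le\delta^5$. A quantity is \emph{negligible} if it is at most $C(Qr)^Ce^{-r/2}$, with $C$ independent of $C_0$. For large $C_0$, such a quantity is smaller than any prescribed inverse power of $Qr$. The number of cells, the number of stages in a step, $k$, $1/\eta$ and $1/H_{\min}$ are all at most $C(Qr)^C$. Both $T$ and the number of distinct cell lengths are at most $r$.

The proof rests on the following one-step estimate, proved in Appendix \ref{s:step}.

\begin{theorem}\label{t:step}
Let $H\in[H_{\min},H_{\max}]$ and $0\le t<t^+\le\min\{t+H,T\}$. Put $G=\phi_{t,t^+}^{-1}\circ\widehat\Psi_{t,t^+}$. There is a Borel set $S$ such that $\varrho_t(\{H\|A_t\|_F\le3\kappa\}\setminus S)$ is negligible, $G$ is injective on $S$, and for $x\in S$,
\begin{equation}\label{e:step}
|G(x)-x|\le C\eta\sqrt H,\qquad
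\Bigl|\frac{\varrho_t(G(x))\det\nabla G(x)}{\varrho_t(x)}-1\Bigr|\le Cr\eta .
\end{equation}
\end{theorem}

We also use the next proposition, proved in Appendix \ref{s:moments}. Let $L=d^{3/2}K+8D^3$. The Jacobians of $V_t$, $\widehat V_t$ and $\widehat V_t-V_t$ are $L$-Lipschitz in Frobenius norm.

\begin{proposition}\label{p:post}
For $t\in[0,T]$, define
\[
\cT_t=\{x:\av{e^{|u|^2/16}}\le e^{6k}\},\qquad
\cG_t=\{x:|\widehat V_t-V_t|\le\delta,\ \|\nabla\widehat V_t-A_t\|_F\le\delta,\ |x|\le\delta^{-1/2}\}.
\]
\begin{enumerate}
\item The complements of $\cT_t$ and $\cG_t$ have negligible $\varrho_t$-measure. On $\cT_t$ we have $\tr A_t\le96k$ and $\av{e^{a|u|^2}}\le e^{96ak}$ for $0\le a\le1/16$.
\item For every $\Lambda>0$,
\begin{equation}\label{e:budget}
\int_0^T\E_{\varrho_t}\|A_t\|_F^2\de t\le CkT,\qquad
\int_0^T\E_{\varrho_t}\bigl[\|\nabla A_t\|_F^2\one_{\|A_t\|_F\le7\Lambda}\bigr]\de t\le C\Lambda kT.
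\end{equation}
\item If $x\in\cT_t$ and $|\Delta|\le k^{-1/2}$, then
\begin{align}
\|A_t(x+\Delta)-A_t(x)\|_F&\le C\sqrt k\,|\Delta|\,(1+\|A_t(x)\|_F),\label{e:A1}\\
\|A_t(x+\Delta)-A_t(x)\|_F&\le|\Delta|\,\|\nabla A_t(x)\|_F+Ck|\Delta|^2(1+\|A_t(x)\|_F).\label{e:A2}
\end{align}
\end{enumerate}
\end{proposition}

\subsection{Step Selection Along the Exact Flow}
Label exact trajectories by their endpoint $\omega\sim P:=\varrho_T$, so that $Y_t(\omega)=\phi_{t,T}^{-1}(\omega)$ has law $\varrho_t$. Below, $\E$ averages over $\omega$ and the independent seed.

For each cell $I$, apply Theorem \ref{t:step} with $(t,t^+,H)=(t_I,t_I^+,|I|)$. Set $G_I=Y_{t_I}^{-1}\circ G\circ Y_{t_I}$ and $S_I=Y_{t_I}^{-1}(S)$. A numerical step on $I$ thus moves from the trajectory $\omega$ to the trajectory $G_I\omega$. Neither $G_I$ nor $S_I$ depends on $\xi$ or on the $g_i$. By \eqref{e:step} and a change of variables, there is a function $\cR_I$ with $|\cR_I-1|\le Cr\eta\le1/2$ on $S_I$ such that
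\begin{equation}\label{e:cov}
\int_E(f\circ G_I)\,\cR_I\de P=\int_{G_I(E)}f\de P\qquad(E\subset S_I,\ f\ge0).
\end{equation}

Let $\cA_I$ be the set of $\omega$ for which $I$ is accepted at $Y_{t_I}(\omega)$, and put
\[
\cU_I=\cA_I\setminus\bigcup_{J\supsetneq I}\cA_J,\qquad
\cU_I'=\{\omega\in\cU_I\cap S_I:\ G_I\omega\in\cU_I\}.
\]
For each $\omega$, the intervals $[t_I,t_I^+)$ with $\omega\in\cU_I$ partition $[t_0,T)$. If $\omega\in\cU_I$, a sampler placed at $(t_I,Y_{t_I}(\omega))$ chooses the cell $I$.

For a matrix $M$, let $\|M\|_g^2=m^{-1}\sum_i|Mg_i|^2$. By \cite[Theorem 1]{RA}, an average over $m\ge6\alpha^{-2}\log(2/\beta)$ sign vectors estimates the trace of a positive semidefinite matrix to relative error $\alpha$ with probability at least $1-\beta$. Hence, for fixed $M$, with probability at least $1-2\delta$,
\begin{equation}\label{e:hutch}
\tfrac12\|M\|_F^2\le\|M\|_g^2\le\tfrac32\|M\|_F^2.
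\end{equation}
By Taylor's theorem,
\begin{equation}\label{e:fd}
\bigl|\widehat\Lambda_t(x)-\|A_t(x)\|_g\bigr|\le2Ld\delta\le\eta\qquad(x\in\cG_t).
\end{equation}

For cells $I\subseteq J$ write $x=Y_{t_J}(\omega)$, $x'=Y_{t_J}(G_I\omega)$ and $A=A_{t_J}$. Let $\cX$ be the event that one of the following happens for some such pair:
\begin{itemize}
\item $x\notin\cT_{t_J}\cap\cG_{t_J}$;
\item $\omega\in S_I$ and $x'\notin\cG_{t_J}$;
\item \eqref{e:hutch} fails for $A(x)$, $A(x')$ or $A(x')-A(x)$;
\item $\|A(x)\|_F\le3\Lambda_J$ and $\omega\notin S_J$.
\end{itemize}
These events have negligible probability by Proposition \ref{p:post}(1), \eqref{e:cov}, \eqref{e:hutch} and Theorem \ref{t:step}. Thus $\cX$ has negligible probability, and it does not depend on $\xi$. Outside $\cX$,
\begin{equation}\label{e:sound}
\omega\in\cA_J\ \Rightarrow\ \|A(x)\|_F\le3\Lambda_J\text{ and }\omega\in S_J,\qquad
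\omega\notin\cA_J\ \Rightarrow\ \|A(x)\|_F\ge\Lambda_J/2.
\end{equation}
For cells of length $H_{\min}$, the first implication uses $\|A\|_F\le D^2$.

Let $\chi_I=1$ if $|I|=H_{\max}$, or if the cell $J\supset I$ of length $2|I|$ satisfies $\|A_{t_J}(Y_{t_J})\|_F\ge\Lambda_J/2$. Otherwise let $\chi_I=0$. Then $\chi_I$ does not depend on $\xi$, and $\one_{\cU_I}\le\chi_I$ outside $\cX$. The random shift $t_0$ gives
\begin{equation}\label{e:shift}
\E\sum_{|I|=H}f(t_I)\le\frac1H\int_0^Tf(t)\de t\qquad(f\ge0).
\end{equation}
Together with Chebyshev's inequality and \eqref{e:budget}, this yields
\begin{equation}\label{e:count}
\E\sum_{|I|=H}\chi_I\le\frac{CkTH}{\kappa^2}.
\end{equation}
For $H=H_{\max}$, \eqref{e:count} holds because $1/H_{\max}=kH_{\max}/\kappa^2$. Summing over $H$, we obtain
\begin{equation}\label{e:Nbar}
\E\sum_I\chi_I+\E\sum_I\one_{\cU_I}\le\overline N:=CT\sqrt k/\kappa\le CB^2r^2\sqrt k.
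\end{equation}

\subsection{Discontinuities of the Sampling Map}\label{s:flips}

\begin{lemma}\label{l:flip}
We have $\E\sum_I\one_{\cU_I\setminus\cU_I'}\le Cr\eta\overline N$.
\end{lemma}

\begin{proof}
The contribution of $\cX$ is negligible, so we work outside $\cX$. Suppose $\omega\in\cU_I\setminus\cU'_I$. Then $\omega\in S_I$ by \eqref{e:sound}. Hence, for some $J\supseteq I$, the cell $J$ is accepted at exactly one of $x$ and $x'$. In particular, $\xi\Lambda_J$ lies between $\widehat\Lambda_{t_J}(x)$ and $\widehat\Lambda_{t_J}(x')$. Since $t_J\le t_I$, \eqref{e:contract} and \eqref{e:step} give
\[
|x'-x|\le C\eta\sqrt{|I|}\le Cc_2/\sqrt k.
\]
At the point where $J$ is accepted, \eqref{e:hutch} and \eqref{e:fd} give $\|A\|_F\le3\Lambda_J$. By \eqref{e:A1} and the smallness of $c_2$, $\|A(x)\|_F\le2\|A(x')\|_F+1$. In either case, therefore, $\|A(x)\|_F\le7\Lambda_J$. Define
\[
\Gamma_J=\Lambda_J^{-1}\|\nabla A(x)\|_F\one_{\|A(x)\|_F\le7\Lambda_J}.
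\]
Now \eqref{e:hutch}, \eqref{e:fd}, \eqref{e:A2} and $k\eta|I|\le1$ imply
\[
\bigl|\xi-\widehat\Lambda_{t_J}(x)/\Lambda_J\bigr|\le\bigl|\widehat\Lambda_{t_J}(x')-\widehat\Lambda_{t_J}(x)\bigr|/\Lambda_J\le C\eta\bigl(1+\sqrt{|I|}\,\Gamma_J\bigr).
\]
The variable $\xi$ is uniform and independent of $\chi_I$, $\Gamma_J$ and $\widehat\Lambda_{t_J}(x)$. Integrating over it, we get
\[
\E\sum_I\one_{\cU_I\setminus\cU_I'}\one_{\cX^c}\le C\eta\,\E\sum_{I\subseteq J}\chi_I\bigl(1+\sqrt{|I|}\,\Gamma_J\bigr).
\]
The constant term contributes at most $C\eta r\overline N$. For the other term, fix the lengths $|I|=H$ and $|J|=H'$. By Cauchy--Schwarz, \eqref{e:count}, \eqref{e:shift} and the second bound in \eqref{e:budget},
\[
\E\sum_{I\subseteq J}\chi_I\sqrt H\,\Gamma_J\le\Bigl(\E\sum_{|I|=H}\chi_I\Bigr)^{1/2}\Bigl(\E\sum_{|J|=H'}H'\Gamma_J^2\Bigr)^{1/2}
\le C\Bigl(\frac{kTH}{\kappa^2}\Bigr)^{1/2}\Bigl(\frac{kTH'}{\kappa}\Bigr)^{1/2}.
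\]
The sum over dyadic $H,H'\le H_{\max}$ is at most $CT\sqrt{k/\kappa}\le C\overline N$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
Fix the seed. For $0\le f\le1$, apply \eqref{e:cov} to $\cU'_I$. Since $G_I(\cU_I')\subset\cU_I$,
\[
\int_{\cU_I}f\circ G_I\de P\le\int_{\cU_I}f\de P+\cE_I,\qquad \cE_I:=P(\cU_I\setminus\cU_I')+Cr\eta P(\cU_I).
\]
Put $\cE=\sum_I\cE_I$. By \eqref{e:Nbar} and Lemma \ref{l:flip}, $\E\,\cE\le Cr\eta\overline N\le Cc_2\varepsilon$.

Let $\alpha\ge0$, and let $f_t$ be functions with values in $[0,1]$ such that $f_{t_I}\le\alpha+f_{t_I^+}\circ G_I$ on $\cU_I$ for all $I$. The partition property gives $f_{t_0}-f_T=\sum_I\one_{\cU_I}(f_{t_I}-f_{t_I^+})$. Integrating,
\begin{equation}\label{e:tele}
\int f_{t_0}\de P\le\int f_T\de P+\alpha\sum_IP(\cU_I)+\cE.
\end{equation}

Run the sampler from $(t,Y_t(\omega))$ without the limit $N_{\max}$. First let $f_t(\omega)$ indicate that it ends in a given Borel set, and take $\alpha=0$. Then \eqref{e:tele} shows that, from the initial law $\varrho_{t_0}$, its terminal law is within total variation $\cE$ of $\varrho_T$.

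Next let $N_t(\omega)$ be the number of steps that it takes. Apply \eqref{e:tele} with $f_t=\min\{1,N_t/N_{\max}\}$ and $\alpha=1/N_{\max}$. This gives
\begin{equation}\label{e:cap}
\E\min\{1,N_{t_0}/N_{\max}\}\le\overline N/N_{\max}+\E\,\cE\le Cc_2\varepsilon.
\end{equation}
The left side bounds the probability that the limit is reached.

Finally, $\TV(\varrho_{t_0},\cN(0,\id))\le\lambda_{t_0}R/2\le\varepsilon/4$. Adding the three errors gives $\E_\Xi\TV(\widehat q_\Xi,q)\le\varepsilon/4+Cc_2\varepsilon\le\varepsilon$ for small $c_2$. By \eqref{e:cap} and the same initialization bound, the expected number of steps is at most $\varepsilon N_{\max}\le CB^2r^2\sqrt k$. Each step uses at most $m+1+ns\le Csr\eta^{-1/p}$ evaluations. This proves \eqref{e:main}. \qed

\section{Conclusion}
Choosing step sizes from the current state is enough to bring ordinary Runge--Kutta solvers below linear complexity, and to bring high-order ones down to the square root of the intrinsic dimension. Three questions remain. The first is the sharp exponent at fixed order; in particular, our bound for Euler's method is still linear. The second is the largest score error that a deterministic sampler can tolerate at this cost. The third is whether the embedded error estimators used in standard ODE software enjoy the same guarantee as the Jacobian-based rule studied here.

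\begin{thebibliography}{99}
\bibitem{BBDD} J.~Benton, V.~De Bortoli, A.~Doucet, and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
\bibitem{CCC} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang, and M.~S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
\bibitem{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem{GJ} Y.~Gao and Y.~Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.
\bibitem{GCS} K.~Gatmiry, S.~Chen, and A.~Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
\bibitem{HJA} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
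\bibitem{HHL24} D.~Z. Huang, J.~Huang, and Z.~Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730.
\bibitem{HHL25} D.~Z. Huang, J.~Huang, and Z.~Lin. Fast convergence for high-order ODE solvers in diffusion probabilistic models. arXiv:2506.13061.
\bibitem{LWCC} G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.
\bibitem{LZWC} G.~Li, Y.~Zhou, Y.~Wei, and Y.~Chen. Faster diffusion models via higher-order approximation. arXiv:2506.24042.
\bibitem{LHC} J.~Liang, Z.~Huang, and Y.~Chen. Low-dimensional adaptation of diffusion models: Convergence in total variation. arXiv:2501.12982.
\bibitem{DPM} C.~Lu, Y.~Zhou, F.~Bao, J.~Chen, C.~Li, and J.~Zhu. DPM-Solver: A fast ODE solver for diffusion probabilistic model sampling in around 10 steps. NeurIPS, 2022.
\bibitem{RA} F.~Roosta-Khorasani and U.~Ascher. Improved bounds on sample size for implicit matrix trace estimators. \emph{Found. Comput. Math.}, 15, 2015.
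\bibitem{SME} J.~Song, C.~Meng, and S.~Ermon. Denoising diffusion implicit models. ICLR, 2021.
\bibitem{SSK} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
\bibitem{WZ} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
\bibitem{XP} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\end{thebibliography}

\appendix

\section{One-Step Estimates}\label{s:step}

This section proves Theorem \ref{t:step}. We drop the subscript $t$ and set
\[
\Lambda=3\kappa/H\ge3\sqrt k,\qquad S_*=\{x\in\cT_t:\|A(x)\|_F\le\Lambda\}.
\]
Except inside negligible terms, the constants $C$ in this section do not depend on $c_1$ or $c_2$.

\subsection{Monotone Changes of Variables}
For $\theta\in\mathbb C$ and $y\in\mathbb C^d$, let $\varrho^\theta(y)$ be the $\mu_*$-integral of the weight $(2\pi)^{-d/2}e^{-z\cdot z/2}$, where $z=y-(1+\theta)\lambda X$. When $\varrho^\theta(y)\ne0$, let $V^\theta(y)$ be the mean of $\lambda X$ under the normalized weight. For real $\theta\ge0$ we have $\varrho^\theta=\varrho_{t+\log(1+\theta)}$, and $V^\theta$ is the true counterpart of the field in \eqref{e:local}.

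Let $y(x)=x+\theta V(x)+\zeta(x)$ for a vector field $\zeta$, and define
\begin{gather*}
w=u\cdot(x-V)-|u|^2+\tr A,\qquad \cD\zeta=\nabla\cdot\zeta-(x-V)\cdot\zeta,\\
\ell=\ell(\theta,\zeta)=\theta w-\tfrac12\theta^2|u|^2+(1+\theta)u\cdot\zeta.
\end{gather*}
Note that $\av w=0$. Since $z=x-V+\zeta-(1+\theta)u$, the weight at $(\theta,y)$ equals the weight at $(0,x)$ times $\exp(\ell-\theta\tr A-(x-V)\cdot\zeta-\zeta\cdot\zeta/2)$. Therefore
\begin{gather}
F:=V^\theta(y)-V(x)=\frac{\av{ue^\ell}}{\av{e^\ell}},\qquad
(\nabla V^\theta)(y)=(1+\theta)\Bigl(\frac{\av{uu^\top e^\ell}}{\av{e^\ell}}-FF^\top\Bigr),\label{e:F}\\
\cR:=\frac{\varrho^\theta(y)\det\nabla y}{\varrho(x)}=\av{e^\ell}\,e^{\cD\zeta-\zeta\cdot\zeta/2}\,{\det}_2(\id+\theta A+\nabla\zeta).\label{e:R}
\end{gather}
Here $\det_2(\id+M)=e^{-\tr M}\det(\id+M)$. The power series of the logarithm gives $|\log\det_2(\id+M)|\le\|M\|_F^2$ when $\|M\|_F\le1/2$.

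Call $x,x'$ \emph{close} if $(x-x')\cdot(V(x)-V(x'))\le c_0$.

\begin{lemma}\label{l:mono}
Let $0<\vartheta\le1/(4\Lambda)$, let $S\subset S_*$ be Borel, and let $b$ be a real vector field that is $C^1$ near $S$. Suppose that on $S$,
\[
2|b|^2\le c_0\vartheta,\qquad\|\nabla b\|_F\le\tfrac14,\qquad|b(x)-b(x')|\le\tfrac12|x-x'|\ \text{ for close }x,x'.
\]
Then $y=x+\vartheta V+b$ satisfies $|y(x)-y(x')|\ge\frac12|x-x'|$ for all $x,x'\in S$, and
\[
\int_S\Bigl(e^{\cD b}+e^{-\cD b}+\av{e^{\ell(\vartheta,b)}}^{1/2}\Bigr)\varrho\de x\le C.
\]
\end{lemma}

\begin{proof}
Write $\Delta$ for the difference of the values at $x$ and $x'$. We have
\[
\Delta x\cdot\Delta y\ge\tfrac12|\Delta x|^2+\bigl(\tfrac12|\Delta x|^2+\vartheta\,\Delta x\cdot\Delta V-|\Delta x||\Delta b|\bigr).
\]
For close points the bracket is nonnegative because $V$ is monotone. For other points it is nonnegative because $\vartheta\,\Delta x\cdot\Delta V\ge c_0\vartheta\ge\frac12|\Delta b|^2$. This proves the first claim.

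Since $y$ is injective on $S$ and $\varrho^\vartheta$ is a probability density, $\int_S\cR\varrho\le1$. By \eqref{e:R}, $\int_S\av{e^\ell}e^{\cD b}\varrho\le C$. Jensen's inequality gives $\av{e^\ell}\ge e^{-\vartheta^2\tr A/2}\ge e^{-1}$, so $\int_Se^{\cD b}\varrho\le C$. The same holds for $-b$. Finally, by Cauchy--Schwarz,
\[
\int_S\av{e^\ell}^{1/2}\varrho\le\Bigl(\int_S\av{e^\ell}e^{\cD b}\varrho\Bigr)^{1/2}\Bigl(\int_Se^{-\cD b}\varrho\Bigr)^{1/2}\le C.\qedhere
\]
\end{proof}

Take $b=0$ and $\vartheta=1/(4\Lambda)$. By Markov's inequality, $\av{e^\ell}\le e^{2r}$ on a set $S_0\subset S_*$ with $\varrho(S_*\setminus S_0)\le C\delta$. There $\av{\ell_+}\le\log(1+e^{2r})$. Since $\vartheta w_+\le\ell_++\vartheta^2|u|^2/2$ and $\av{|w|}=2\av{w_+}$,
\begin{equation}\label{e:w}
\av{|w|}\le Cr\Lambda\quad\text{on }S_0.
\end{equation}

\subsection{The Oracle Runge--Kutta Stages}
Fix $1\le i<n$. Run the scheme from $x$ with the true field $V^\theta$ up to $\theta_i$. Then take one Runge--Kutta substep of complex size $h$, with $|h|<\theta_i/2$. List all stage points and substep endpoints in the order of computation as $y_0=x,y_1,\dots,y_N$, where $N\le n(s+1)$. Denote their local times by $\tau_0=0,\tau_1,\dots,\tau_N$. For $j\ge1$,
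\begin{equation}\label{e:nodes}
y_j=x+\sum_{l<j}\alpha_{jl}V^{\tau_l}(y_l),\qquad\sum_l\alpha_{jl}=\tau_j,\qquad\sum_l|\alpha_{jl}|\le3B\re\tau_j,\qquad0<\re\tau_j\le|\tau_j|\le3H.
\end{equation}
The coefficients are affine in $h$, and the inequalities follow from Assumption \ref{a:RK}. Put
\[
F_j=V^{\tau_j}(y_j)-V(x),\qquad\zeta_j=\sum_{l<j}\alpha_{jl}F_l,\qquad\ell_j=\ell(\tau_j,\zeta_j).
\]
Then $y_j=x+\tau_jV+\zeta_j$. Let $\cR_j$ be the corresponding ratio \eqref{e:R}, and let $\mathbb D_j$ be the disc $|h|<\theta_i(\frac12-\frac j{4N})$.

\begin{proposition}\label{p:stages}
There are a universal constant $C_*\ge1$ and sets $S_0\supset S_1\supset\dots\supset S_N$, with $\varrho(S_{j-1}\setminus S_j)\le CN^2\delta$, such that the following holds for $x,x'\in S_j$ and $h\in\mathbb D_j$:
\begin{enumerate}
\item[(a)] $\|\nabla y_j-\id\|_F\le1/4$ and $1/C\le|\cR_j|\le C$;
\item[(b)] $|F_j|\le C_*\sqrt\Lambda$, and both $\|(\nabla V^{\tau_j})(y_j)\|_F$ and $\|\nabla F_j\|_F$ are at most $C_*\Lambda$;
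\item[(c)] $|F_j(x)-F_j(x')|\le C_*\Lambda|x-x'|$ if $x,x'$ are close.
\end{enumerate}
For real $h$ we also have $|y_j(x)-y_j(x')|\ge|x-x'|/2$.
\end{proposition}

\begin{proof}
We use induction on $j$. The case $j=0$ is trivial, since $F_0=0$. Assume the statement for smaller indices, and drop the index $j$ from $\tau,\zeta,\ell,y,F$. By (a), no earlier denominator vanishes, so $\zeta$ is analytic in $(x,h)$ near $S_{j-1}\times\mathbb D_{j-1}$. Put $a=\re\tau$. By \eqref{e:nodes}, on this set
\begin{equation}\label{e:zeta}
|\zeta|\le3BC_*a\sqrt\Lambda,\qquad\|\nabla\zeta\|_F\le3BC_*a\Lambda,\qquad|\zeta(x)-\zeta(x')|\le3BC_*a\Lambda|x-x'|,
\end{equation}
the last bound for close points. Also $a\Lambda\le|\tau|\Lambda\le9c_1/(B^2r)$. We take $c_1$ small in terms of $c_0$ and $C_*$. In particular $|\zeta|\le1$ and $\|\nabla y-\id\|_F\le1/4$. For real $h$, Lemma \ref{l:mono} applies with $(\vartheta,b)=(\tau,\zeta)$ and proves the last assertion.

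\textbf{Exponential moments.} Fix $h\in\mathbb D_{j-1}$ and let $\vartheta=2ra$. Consider the two fields
\[
b=\frac{2r}{1+\vartheta}\re\bigl((1+\tau)\zeta\bigr),\qquad \widetilde b=r\re\zeta.
\]
By \eqref{e:zeta}, their squared lengths are at most $CC_*^2c_1\vartheta$. Their Jacobians in Frobenius norm, and their Lipschitz constants on close pairs, are at most $CC_*c_1$. Thus Lemma \ref{l:mono} applies to both on $S_{j-1}$. Moreover,
\[
2r\re\ell=\ell(\vartheta,b)+\bigl(\tfrac12\vartheta^2-r\re(\tau^2)\bigr)|u|^2\le\ell(\vartheta,b)+27c_1^2|u|^2/k.
\]
Cauchy--Schwarz and Proposition \ref{p:post}(1) give $\av{|e^{r\ell}|}\le C\av{e^{\ell(\vartheta,b)}}^{1/2}$. Hence
\[
W(x,h):=\av{|e^{r\ell}|}+|e^{r\cD\zeta}|+|e^{-r\cD\zeta}|\quad\text{satisfies}\quad\int_{S_{j-1}}W(x,h)\varrho\de x\le C.
\]
The function $W$ is subharmonic in $h$. The mean value inequality on discs of radius $\theta_i/(4N)$ gives $\int_{S_{j-1}}\sup_{\mathbb D_j}W\,\varrho\le CN^2$. Define $S_j=\{x\in S_{j-1}:\sup_{\mathbb D_j}W\le e^r\}$. Markov's inequality bounds $\varrho(S_{j-1}\setminus S_j)$ as claimed. On $S_j\times\mathbb D_j$,
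\begin{equation}\label{e:tail}
|\re\cD\zeta|\le1,\qquad\av{|e^\ell|\one_{\re\ell>2}}\le e^{-2(r-1)}e^r=e^2\delta.
\end{equation}

\textbf{Proof of (a) and (b).} By \eqref{e:w}, \eqref{e:zeta} and \eqref{e:tail},
\begin{equation}\label{e:small}
\av{|\ell|}\le Cr\Lambda|\tau|+48k|\tau|^2+2\sqrt\Lambda|\zeta|\le CC_*c_1,\qquad
\av{|e^\ell-1|}\le e^2\av{|\ell|}+2e^2\delta\le\tfrac12.
\end{equation}
Now (a) follows from \eqref{e:R}. Let $\Sigma=\av{|e^\ell|uu^\top}$. Splitting at $\re\ell=2$ gives
\[
\|\Sigma\|_F\le e^2\|A\|_F+4D^2e^2\delta\le9\Lambda.
\]
Cauchy--Schwarz gives $|\av{ue^\ell}|^2\le\av{|e^\ell|}\|\Sigma\|_{op}$. With two independent posterior samples,
\[
\|\av{uu^\top e^\ell}\|_F^2\le\av{(u^{(1)}\cdot u^{(2)})^2|e^{\ell^{(1)}}||e^{\ell^{(2)}}|}=\|\Sigma\|_F^2.
\]
Together with \eqref{e:F} and $\nabla F=(\nabla V^\tau)(y)\nabla y-A$, this proves (b) with a numerical constant.

\textbf{Proof of (c).} Let $x,x'\in S_j$ be close, and use primes for quantities at $x'$. Let $\pi,\pi'$ be the posterior densities with respect to $\mu_*$. The sum of their two relative entropies is $(x-x')\cdot(V-V')$, so Pinsker's inequality gives $\int|\pi-\pi'|\de\mu_*\le\sqrt{c_0}$. For a unit vector $v$, the events $|v\cdot u|\le2\sqrt\Lambda$ and $|v\cdot u'|\le2\sqrt\Lambda$ have probability at least $3/4$ under $\pi$ and $\pi'$, respectively. They therefore intersect, and $|V-V'|\le4\sqrt\Lambda$.

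For $\nu\in[0,1]$, the weight that defines $V^\tau((1-\nu)y+\nu y')$ is proportional to
\[
\pi_\nu=\pi^{1-\nu}(\pi')^\nu e^{(1-\nu)\ell+\nu\ell'},\qquad\text{with}\quad|\pi_\nu|\le\pi|e^\ell|+\pi'|e^{\ell'}|.
\]
Let $\mathcal B$ be the set where one of $|\ell|$, $|\ell'|$, $|\log(\pi'/\pi)|$ exceeds $1/10$. By \eqref{e:small}, its measure under $\pi+\pi'$ is at most $C(\sqrt{c_0}+C_*c_1)$. Outside $\mathcal B$ we have $|\pi_\nu-\pi|\le\pi/4$. On $\mathcal B$, \eqref{e:tail} bounds the integral of $|\pi_\nu|$ by $e^2(\pi+\pi')(\mathcal B)+2e^2\delta$. Thus $|\int\pi_\nu\de\mu_*|\ge1/2$ for small $c_0$ and $c_1$. Furthermore, $\int|\pi_\nu|\de\mu_*\le3$ and
\[
\Bigl\|\int|\pi_\nu|uu^\top\de\mu_*\Bigr\|_{op}\le\|\Sigma\|_{op}+2\|\Sigma'\|_{op}+3|V-V'|^2\le C\Lambda.
\]
The covariance formula \eqref{e:F} now gives $\|\nabla V^\tau\|_{op}\le C\Lambda$ on the segment from $y$ to $y'$. The same argument with $\tau=0$ and $\ell=\ell'=0$ gives $|V-V'|\le C\Lambda|x-x'|$. With \eqref{e:zeta}, it follows that $|y-y'|\le2|x-x'|$, and then $|F-F'|\le C\Lambda|x-x'|$.

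The constants obtained in (b) and (c) do not depend on $C_*$ or $j$. Choosing $C_*$ larger than them closes the induction.
\end{proof}

\subsection{Discretization Error}
Let $\overline S$ be the intersection of the sets $S_N$ over $1\le i<n$. The measure of $\{\|A\|_F\le\Lambda\}\setminus\overline S$ is negligible. Let $\overline\Psi$ be the full step computed with the true score, and fix $x\in\overline S$.

For fixed $i$, consider the last point $y_N(h)$ on $|h|<\theta_i/4$. At $h=0$ and $h=\gamma\theta_i$ it equals the oracle solution at $\theta_i$ and $\theta_{i+1}$, respectively. The Taylor coefficients in $h$ of a Runge--Kutta substep and of the exact flow agree through order $p$ at every starting point. The same is therefore true of their Jacobians. Since the exact flow leaves the ratio $\cR$ unchanged,
\[
\cR_N(h)-\cR_N(0)=O(h^{p+1}),\qquad \partial_hy_N-V^{\theta_i+h}(y_N)=\partial_h\zeta_N-F_N=O(h^p)
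\]
as $h\to0$. Both functions are holomorphic. The first is bounded by $C$ on $|h|<\theta_i/4$. By \eqref{e:zeta} and Cauchy's estimate, the second is bounded by $CB\sqrt\Lambda$ on $|h|\le\theta_i/8$. Since $(8\gamma)^p=\eta$, the Schwarz lemma gives
\begin{equation}\label{e:schwarz}
|\cR_N(h)-\cR_N(0)|\le C\gamma\eta,\qquad|\partial_hy_N-V^{\theta_i+h}(y_N)|\le CB\sqrt\Lambda\,\eta\qquad(0\le h\le\gamma\theta_i).
\end{equation}

For the initial Euler substep, $\zeta=0$ and $\theta_1\le2H\delta$. Hence $|\cR-1|\le C\delta$ there, by \eqref{e:R} and \eqref{e:small}. Summing \eqref{e:schwarz} over the at most $Cr/\gamma$ other substeps,
\begin{equation}\label{e:oracleR}
\Bigl|\frac{\varrho_{t^+}(\overline\Psi(x))\det\nabla\overline\Psi(x)}{\varrho_t(x)}-1\Bigr|\le Cr\eta.
\end{equation}

The Euler segment and the curves $y_N(h)$ form a piecewise smooth path $y(\theta)$ from $x$ to $\overline\Psi(x)$. By \eqref{e:contract}, its pullback $\phi_{t,t+\log(1+\theta)}^{-1}(y(\theta))$ has speed at most $|\partial_\theta y-V^\theta(y)|$. On the Euler segment this is at most $2D$. Using $B^2\Lambda H\le1$ and $D\delta\le\eta$, we conclude that
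\begin{equation}\label{e:oracleG}
|\phi_{t,t^+}^{-1}(\overline\Psi(x))-x|\le2D\theta_1+CBH\sqrt\Lambda\,\eta\le C\eta\sqrt H.
\end{equation}

\subsection{Score Error and Proof of Theorem \ref{t:step}}
Now let $y_j$ denote the real points computed in the full oracle step, and $\widehat y_j$ their learned counterparts. Let $S$ be the set of $x\in\overline S$ such that $y_j(x)\in\cG_{t+\log(1+\tau_j)}$ for all $j$. Each $y_j$ is injective on $\overline S$, with $\cR_j\ge1/C$. So it pushes the restriction of $\varrho$ to $\overline S$ forward to a measure bounded by $C\varrho^{\tau_j}$. By Proposition \ref{p:post}(1), $\varrho(\overline S\setminus S)$ is negligible.

We claim that for $x\in S$ and $|x''-x|\le4\delta$,
\begin{equation}\label{e:pert}
|\widehat y_j(x'')-y_j(x)|\le|x''-x|+\delta,\qquad\|\nabla\widehat y_j(x'')-\nabla y_j(x)\|_F\le L\delta.
\end{equation}
This is clear for $j=0$. Suppose that it holds for $l<j$. The definition of $\cG$ and Proposition \ref{p:stages}(b) give
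\[
|\widehat V^{\tau_l}(\widehat y_l)-V^{\tau_l}(y_l)|\le C\Lambda\delta,\qquad\|(\nabla\widehat V^{\tau_l})(\widehat y_l)-(\nabla V^{\tau_l})(y_l)\|_F\le6L\delta.
\]
By the chain rule, the Jacobians of $\widehat V^{\tau_l}\circ\widehat y_l$ at $x''$ and of $V^{\tau_l}\circ y_l$ at $x$ differ by at most $C\Lambda L\delta$. Since $\Lambda\sum_l|\alpha_{jl}|\le27c_1$, \eqref{e:nodes} proves \eqref{e:pert} for $j$.

Suppose $\widehat\Psi(x)=\widehat\Psi(x')$ with $x,x'\in S$. Then $|\overline\Psi(x)-\overline\Psi(x')|\le2\delta$, so $|x-x'|\le4\delta$ by Proposition \ref{p:stages}. On the ball of radius $4\delta$ about $x$, \eqref{e:pert} gives $\|\nabla\widehat\Psi-\id\|_{op}\le1/2$. Hence $x=x'$, and $G$ is injective on $S$.

Finally, replace $\overline\Psi$ by $\widehat\Psi$ in \eqref{e:oracleR} and \eqref{e:oracleG}. The position changes by at most $\delta$, and the logarithm of the determinant by at most $2\sqrt dL\delta$. Since $|\nabla\log\varrho_{t^+}(y)|\le|y|+D$, the logarithm of the density changes by at most $\delta(\delta^{-1/2}+1+D)$. All three changes are negligible. Because $\phi_{t,t^+}$ transports $\varrho_t$ to $\varrho_{t^+}$, the resulting bounds are exactly \eqref{e:step}. \qed

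\section{Derivative and Moment Estimates}\label{s:moments}

\begin{proof}[Proof of Proposition \ref{p:post}]
(1) Let $X,X'$ be independent posterior samples given $x\sim\varrho_t$. We claim that
\begin{equation}\label{e:mgf}
\E_{\varrho_t}\av{e^{|u|^2/16}}\le\E e^{\lambda_t^2|X-X'|^2/16}\le e^{5k}.
\end{equation}
The first inequality is Jensen's. The second is immediate if $k\ge R^2/\sigma^2$. If $k\ge d$, write $\lambda_t(X-X')=Z'-Z$, where $Z$ and $Z'$ are each standard Gaussian. Cauchy--Schwarz then bounds the expectation by $\E e^{|Z|^2/4}=2^{d/2}$.

If $k\ge\log N_\sigma$, partition $K_*$ into $N_\sigma$ sets $K_a$, each within distance $\sigma$ of a point $x_a$. Let $\varrho_{t,a}$ be the part of $\varrho_t$ contributed by $K_a$, and let $\rho=\lambda_t|x_a-x_b|$. Splitting $\R^d$ along the bisector of $\lambda_tx_a$ and $\lambda_tx_b$ gives
\[
\mathbb P(X\in K_a,X'\in K_b)=\int\frac{\varrho_{t,a}\varrho_{t,b}}{\varrho_t}\le\int\min\{\varrho_{t,a},\varrho_{t,b}\}\le2e^{-(\rho-2)_+^2/8}.
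\]
On this event, $\lambda_t^2|X-X'|^2\le(\rho+2)^2\le2(\rho-2)_+^2+32$. So the expectation is at most $2e^2N_\sigma^2\le e^{5k}$, which proves \eqref{e:mgf}. Markov's inequality gives $\varrho_t(\cT_t^c)\le e^{-k}\le\delta$. Jensen's inequality gives the stated bounds on $\cT_t$, and also $\E_{\varrho_t}\tr A_t\le80k$.

For $\cG_t$ we use a pointwise form of the interpolation argument in \cite{HHL24,HHL25}. Let $f=\widehat V_t-V_t$. Assumption \ref{a:score} gives $\varrho_t(|f|>\delta^4)\le\delta^2$. Translating $\varrho_t$ by $\delta^2$ in a coordinate direction changes it by at most $\delta^2$ in total variation. Thus, outside a set of measure $(2d+1)\delta^2$, we have $|f|\le\delta^4$ at $x$ and at its $d$ translates. Taylor's theorem then gives $\|\nabla f(x)\|_F\le\sqrt d(2+L)\delta^2\le\delta$. Also $\varrho_t(|x|>\delta^{-1/2})\le(d+D^2)\delta$.

(2) Let $\mathcal L=\partial_t+\sum_i\partial_i^2+(2V_t-x)\cdot\nabla$. The continuity equation and $\nabla\varrho_t=(V_t-x)\varrho_t$ imply $\frac{\mathrm d}{\mathrm dt}\E_{\varrho_t}f=\E_{\varrho_t}\mathcal Lf$. The integrations by parts are justified for the functions below, because all spatial derivatives of $V_t$ are bounded. Differentiating $\partial_t\log\varrho_t=-\tr A_t-V_t\cdot(V_t-x)$ once and twice in $x$ gives
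\[
\mathcal LV_t=V_t,\qquad\mathcal LA_t=2A_t-2A_t^2.
\]
This is the covariance equation of stochastic localization \cite{Eldan,BBDD}. Taking traces and integrating in time proves the first bound in \eqref{e:budget}.

For the second, let $\psi(A)=(\Lambda^2+\|A\|_F^2)^{1/2}$. Its gradient is $A/\psi$, and its Hessian is at least $\Lambda^2\psi^{-3}$ times the identity. Since $\tr A_t^3\le\psi(A_t)\|A_t\|_F^2$,
\[
\mathcal L\psi(A_t)\ge-2\|A_t\|_F^2+\Lambda^2\psi(A_t)^{-3}\|\nabla A_t\|_F^2.
\]
Integrate, using $\Lambda\le\psi(A_t)\le\Lambda+\tr A_t$ for the boundary terms and the first bound in \eqref{e:budget}. This gives $\int_0^T\E_{\varrho_t}[\Lambda^2\psi^{-3}\|\nabla A_t\|_F^2]\de t\le CkT$. On $\{\|A_t\|_F\le7\Lambda\}$ we have $\Lambda^2\psi^{-3}\ge1/(C\Lambda)$, and the claim follows.

(3) Let $v=|u|^2e^{2|u|/\sqrt k}$. On $\{|u|^2\le192k\}$ we have $v\le Ck$. Elsewhere, $(1+|u|^2)v\le Ce^{|u|^2/32}\le Ce^{|u|^2/16-6k}$. Hence, for $x\in\cT_t$ and $A=A_t(x)$,
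\begin{equation}\label{e:v}
\av v\le Ck,\qquad\|\av{uu^\top v}\|_F\le Ck(1+\|A\|_F).
\end{equation}
Put $f=u\cdot\Delta$, $f_2=e^f-1-f$ and $F=\av{u(e^f-1)}/\av{e^f}$. The posterior at $x+\Delta$ is the tilt by $e^f$ of the posterior at $x$, so
\[
A_t(x+\Delta)-A=\frac{\av{uu^\top f}+\av{uu^\top f_2}-\av{f_2}A}{\av{e^f}}-FF^\top .
\]
Here $\av{e^f}\ge1$, both $f_2$ and $(e^f-1)^2$ lie in $[0,|\Delta|^2v]$, and $|F|^2\le\|A\|_{op}\av{(e^f-1)^2}$. By \eqref{e:v}, the terms other than $\av{uu^\top f}$ contribute at most $Ck|\Delta|^2(1+\|A\|_F)$. The term $\av{uu^\top f}$ is the derivative of $A_t$ in the direction $\Delta$, which proves \eqref{e:A2}. Bounding it instead by means of $|f|\le|\Delta|(\sqrt k+v/\sqrt k)$ and \eqref{e:v} proves \eqref{e:A1}.
\end{proof}

\end{document}
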